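\documentclass[final]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\RR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Feedback and uniform ensemble reachability on Jordan arcs:\\
a short proof for constant Kronecker indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(A(\theta),B(\theta))$ be a continuous family of reachable linear systems
over a compact Jordan arc, with Kronecker indices that do not depend on
$\theta$. Sch\"onlein proved that a restricted feedback transformation makes
such a family uniformly ensemble reachable. We give a short, self-contained
proof. An explicit continuous feedback $F$ turns a power of $A+BF$ into an
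injective real function of $\theta$ times the identity, and the Weierstrass
approximation theorem completes the argument. No Brunovsky form, reduction to a
single input or spectral criterion is used, and no change of state or input
coordinates is needed. The same proof applies if the Hermite indices are
constant instead.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Ensemble control is concerned with steering all members of a family of systems
by one common input. For linear systems that depend on a parameter, a basic
question is whether such an input can bring the states uniformly close to any
continuous family of targets. Families with this property are called
\emph{uniformly ensemble reachable}. Reachability of each member is necessary
but far from sufficient, and the testable criteria in \cite{DS,HS} add
conditions on the spectra of the system matrices. Spectra can be moved by
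feedback, also in the presence of parameters, cf.~\cite{Sontag}. This suggests
combining the common input with a parameter-dependent feedback.

Sch\"onlein \cite[Theorem~3]{S} showed that a continuous, pointwise reachable
pair $(A,B)$ with constant Kronecker indices over a Jordan arc is restricted
feedback equivalent to a uniformly ensemble reachable pair. His proof first
establishes a Brunovsky form depending continuously on the parameter. It then
constructs a second pair with the same Kronecker indices, constant Hermite
indices and suitable eigenvalues, and applies a criterion from \cite{DS} to it.

The closest later work is due to Sch\"onlein and Wirth \cite{SW}. For constant
Hermite indices they obtain uniform ensemble reachability by state feedback
alone \cite[Theorem~3.13]{SW}. They pass to a single input by a
parameter-dependent version of Heymann's lemma, place the poles, and conclude
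with an approximation-theoretic criterion \cite[Proposition~6.1]{SW}. Over
intervals and circles they also prove Heymann's lemma without any assumption on
the indices \cite[Section~4]{SW}. Constancy of the Kronecker indices neither
implies nor follows from constancy of the Hermite indices,
cf.~\cite[Example~1]{S}.

In this paper we prove Sch\"onlein's theorem without any of these intermediate
results. By the definition of the Kronecker indices, the chains
$b_i,Ab_i,\dots,A^{\kappa_i-1}b_i$ together form a basis. After a small
perturbation of its first vector, each chain can be closed into a cycle by
feedback, and a power of the closed-loop matrix is then a scalar function
$\mu$, which we can choose real and injective. The approximately reachable
states are therefore invariant under multiplication by $\mu$, and hence by
every continuous function. The theorem follows at once. Apart from elementary
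linear algebra and calculus, we use only the Weierstrass approximation theorem.

The ingredients have predecessors. Prescribing a feedback on a basis made of
chains is the device of Heymann \cite{Heymann} and Hautus \cite{Hautus}. The
perturbed chains solve a Sylvester equation, so the feedback is an instance of
the classical assignment method in \cite{BdS}, cf.\ also \cite{Moore}. For a
single input, the reduction to polynomial approximation in one scalar function
appears in \cite{DS}, where the characteristic polynomial depends on the
parameter only through its constant term, and again in \cite[Section~5]{S}.
Our contribution is a choice of feedback for which invertibility and continuity
are immediate, together with a density argument that handles all inputs at
once.

The paper has the following \emph{organization}. Section~\ref{sec:setting}
fixes the notation and recalls the Kalman-type density condition.
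Section~\ref{sec:cyclic} constructs the feedback, and Section~\ref{sec:main}
proves the main result. Section~\ref{sec:osc} illustrates the construction for
harmonic oscillators.

\section{Setting, notation and known results}\label{sec:setting}

Let $\p\subset\C$ be a Jordan arc, i.e.\ the image of a compact interval under
a continuous injective map. The inverse of this map is continuous, so we may
fix a continuous injective function $\tau\colon\p\to[0,1]$. We write $C(\p)$,
$C_n(\p)$ and $C_{n,m}(\p)$ for the spaces of continuous functions on $\p$ with
values in $\C$, $\C^n$ and $\C^{n\times m}$, equipped with the supremum norm.
Products and inverses are taken pointwise. By Cramer's rule, a continuous and
pointwise invertible matrix function has a continuous inverse.

Throughout, $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$. The standard basis of
$\C^m$ is $e_1,\dots,e_m$, and $b_i=Be_i$. We consider the systems
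\begin{align*}
\tfrac{\partial}{\partial t}x(t,\theta)&=A(\theta)x(t,\theta)+B(\theta)u(t)
\end{align*}
and
\begin{align*}
x_{t+1}(\theta)&=A(\theta)x_t(\theta)+B(\theta)u_t
\end{align*}
with initial state zero. The input takes values in $\C^m$, does not depend on
$\theta$, and is locally integrable in continuous time. The state at time $t$
is the element of $C_n(\p)$ given by
\begin{align}\label{eq:solution}
\varphi(t,u)=\int_0^t \mathrm{e}^{sA}Bu(t-s)\,\mathrm{d}s
\qquad\text{or}\qquad
\varphi(t,u)=\sum_{j=0}^{t-1}A^jBu_{t-1-j},
\end{align}
respectively. The pair $(A,B)$ is \emph{uniformly ensemble reachable} if the
states $\varphi(t,u)$, taken over all $t>0$ and all inputs $u$, are dense in
$C_n(\p)$. It is \emph{pointwise reachable} if, for each $\theta\in\p$, the
vectors $A(\theta)^jb_i(\theta)$ with $0\le j<n$ and $1\le i\le m$ span $\C^n$.

A \emph{restricted feedback transformation} is a triple
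$(T,F,S)\in C_{n,n}(\p)\times C_{m,n}(\p)\times C_{m,m}(\p)$ in which every
$T(\theta)$ is invertible and every $S(\theta)$ is upper triangular with unit
diagonal. It acts by
\begin{align*}
(T,F,S)\cdot(A,B)=\big(T(A-BS^{-1}F)T^{-1},\,TBS^{-1}\big).
\end{align*}
In particular, $(I,-F,I)\cdot(A,B)=(A+BF,B)$.

\medskip
\emph{Problem statement}: Find $F\in C_{m,n}(\p)$ such that $(A+BF,B)$ is
uniformly ensemble reachable.
\medskip

To define the indices of a pointwise reachable pair, fix $\theta$, go through
the list
\begin{align*}
b_1,\dots,b_m,\ Ab_1,\dots,Ab_m,\ \dots,\ A^{n-1}b_1,\dots,A^{n-1}b_m
\end{align*}
and keep each vector that is not in the span of its predecessors. If $A^jb_i$
is discarded, then so is $A^{j+1}b_i$. The result is therefore a basis of the
form $A^jb_i$, $1\le i\le m$, $0\le j<\kappa_i$. The numbers $\kappa_i\ge0$ are
the \emph{Kronecker indices} at $\theta$. Ordering the list first by $i$ and
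then by $j$ yields the \emph{Hermite indices} in the same way. Thus, by
definition, a pointwise reachable pair with constant Kronecker indices, or with
constant Hermite indices, has the following property.
\begin{enumerate}
\item[(K)] There are integers $k_1,\dots,k_m\ge0$ with sum $n$ such that, for
every $\theta\in\p$, the vectors $A(\theta)^jb_i(\theta)$, $1\le i\le m$,
$0\le j<k_i$, form a basis of $\C^n$.
\end{enumerate}
Nothing else about the indices will be used.

Finally, we recall the standard density condition,
cf.~\cite[Theorem~3.1.1]{Triggiani}. The proof is included for completeness.

\begin{lemma}\label{lem:kalman}
If the functions $A^jb_i$, $j\ge0$, $1\le i\le m$, span a dense subspace of
$C_n(\p)$, then $(A,B)$ is uniformly ensemble reachable, both in discrete and
in continuous time.
\end{lemma}

\begin{proof}
In discrete time, this span is the set of states \eqref{eq:solution}. In
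continuous time, fix $t>0$ and let $V$ be the closure of the linear space of
all states $\varphi(t,u)$. For $0\le s<s+h\le t$ the function
$h^{-1}\int_s^{s+h}\mathrm{e}^{\sigma A}b_i\,\mathrm{d}\sigma$ is such a state.
Letting $h\to0$ gives $\mathrm{e}^{sA}b_i\in V$ for $0\le s<t$. The curve
$s\mapsto\mathrm{e}^{sA}b_i$ is smooth in $C_n(\p)$ and $V$ is a closed
subspace, so the derivatives $A^jb_i$ at $s=0$ lie in $V$. Hence $V=C_n(\p)$.
\end{proof}

\section{A cyclic feedback for parameter-dependent linear systems}
\label{sec:cyclic}

In this section we close the chains in (K) into cycles.

\begin{theorem}\label{thm:cyclic}
Suppose that $(A,B)$ satisfies {\rm(K)}, and let $N$ be the least common
multiple of the nonzero $k_i$. Then there is an $r>0$ such that for every
$\lambda\in C(\p)$ with $|\lambda|\ge r$ on $\p$ there is a feedback
$F\in C_{m,n}(\p)$ with
\begin{align*}
(A+BF)^N=\lambda^NI.
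\end{align*}
\end{theorem}

\begin{proof}
For each $i$ with $k_i\ge1$ put
\begin{align}\label{eq:y}
y_i:=\big(I-\lambda^{-k_i}A^{k_i}\big)^{-1}b_i,
\qquad\text{so that}\qquad
A^{k_i}y_i+\lambda^{k_i}b_i=\lambda^{k_i}y_i.
\end{align}
Since $A$ and $B$ are bounded, the inverse exists when $\min_\p|\lambda|$ is
large, and $y_i\to b_i$ uniformly as $\min_\p|\lambda|\to\infty$. The
determinant of the basis in (K) is bounded away from zero, as $\p$ is compact.
Hence there is an $r>0$ such that, whenever $|\lambda|\ge r$, the continuous
vectors $A^jy_i$, $0\le j<k_i$, are defined and form a basis at every
$\theta\in\p$. Define $F$ on this basis by
\begin{align}\label{eq:F}
FA^jy_i:=
\begin{cases}
0&\text{if } j<k_i-1,\\
\lambda^{k_i}e_i&\text{if } j=k_i-1.
\end{cases}
\end{align}
By Cramer's rule, $F$ is continuous. By \eqref{eq:y} and \eqref{eq:F}, the
matrix $M:=A+BF$ acts as
\begin{align*}
y_i\ \mapsto\ Ay_i\ \mapsto\ \cdots\ \mapsto\ A^{k_i-1}y_i\ \mapsto\
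\lambda^{k_i}y_i.
\end{align*}
So $M^{k_i}$ multiplies each vector of the $i$th chain by $\lambda^{k_i}$.
Since $k_i$ divides $N$, the matrix $M^N$ multiplies every basis vector by
$\lambda^N$.
\end{proof}

\section{Main results}\label{sec:main}

We first show that a scalar power of the closed-loop matrix is enough, provided
that the scalar is real and separates the parameters.

\begin{proposition}\label{prop:dense}
Suppose that $(A,B)$ satisfies {\rm(K)}. Let $F\in C_{m,n}(\p)$ and $N\ge1$ be
such that $(A+BF)^N=\mu I$ with $\mu\colon\p\to\R$ continuous and injective.
Then $(A+BF,B)$ is uniformly ensemble reachable.
\end{proposition}

\begin{proof}
Let $M:=A+BF$, and let $\RR\subset C_n(\p)$ be the closed linear span of the
functions $M^jb_i$, $j\ge0$, $1\le i\le m$. By Lemma~\ref{lem:kalman} it
suffices to show that $\RR=C_n(\p)$.

From $M\RR\subset\RR$ and $M^N=\mu I$ we get $\mu\RR\subset\RR$. The function
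$\mu$ is a homeomorphism of $\p$ onto a compact real interval. By the
Weierstrass theorem, every $g\in C(\p)$ is therefore a uniform limit of complex
polynomials in $\mu$, and so
\begin{align}\label{eq:module}
g\RR\subset\RR\qquad\text{for all } g\in C(\p).
\end{align}
For $x\in\RR$ it follows that
\begin{align*}
Ax=Mx-\sum_{i=1}^m(Fx)_i\,b_i\in\RR.
\end{align*}
Thus $\RR$ contains all the functions $A^jb_i$. By (K) and Cramer's rule, every
$f\in C_n(\p)$ is a finite sum $\sum g_{ij}A^jb_i$ with $g_{ij}\in C(\p)$.
Hence $f\in\RR$ by \eqref{eq:module}.
\end{proof}

The second assertion of the next theorem is \cite[Theorem~3]{S}. The case $m=1$
of the first, in which (K) is just pointwise reachability, is
\cite[Theorem~2]{S}.

\begin{theorem}\label{thm:main}
Let $\p$ be a Jordan arc. Let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be
pointwise reachable with constant Kronecker indices or, more generally, satisfy
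{\rm(K)}. Then there is an $F\in C_{m,n}(\p)$ such that $(A+BF,B)$ is uniformly
ensemble reachable, both in discrete and in continuous time. In particular, a
restricted feedback transformation, namely $(I,-F,I)$, takes $(A,B)$ to a
uniformly ensemble reachable pair.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:cyclic} with $\lambda=r+\tau$. The function
$\mu=(r+\tau)^N$ is real, continuous and injective, so
Proposition~\ref{prop:dense} applies.
\end{proof}

Since (K) also holds for pointwise reachable pairs with constant Hermite
indices, Theorem~\ref{thm:main} includes the existence of the feedback in
\cite[Theorem~3.13]{SW} when $\p$ is a Jordan arc. Note that $\lambda(\theta)$
is an eigenvalue of the closed-loop matrix once for each nonzero $k_i$. In
contrast to the proof in \cite{S}, the eigenvalues are thus not made simple in
general, and Proposition~\ref{prop:dense} does not need them to be.

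\begin{remark}
(a) If $A$ and $B$ are real, then the feedback \eqref{eq:F} with
$\lambda=r+\tau$ is real as well.

(b) Theorem~\ref{thm:main} remains true if $\p\subset\C$ is any compact set
with empty interior and connected complement. Indeed, Lemma~\ref{lem:kalman}
and Theorem~\ref{thm:cyclic} use only the compactness of $\p$. Let
$\lambda(\theta)$ be the principal $N$th root of $c+\theta$, with $c>0$ large.
Then $\mu(\theta)=c+\theta$, and the polynomials in $\mu$ are dense in $C(\p)$
by Mergelyan's theorem \cite[Theorem~20.5]{Rudin}. This density is the only
property of $\mu$ needed in the proof of Proposition~\ref{prop:dense}.
\end{remark}

\section{Harmonic oscillators under cyclic feedback}\label{sec:osc}

As an illustration we take the oscillators from \cite[Section~5]{S}. Let
$\p=[-\theta^*,\theta^*]$, let $g\colon\p\to\R$ be continuous and zero-free,
and let
\begin{align*}
A(\theta)=\begin{pmatrix}0&1\\-\theta^2&0\end{pmatrix},
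\qquad
b(\theta)=\begin{pmatrix}0\\g(\theta)\end{pmatrix}.
\end{align*}
Condition (K) holds with $k_1=2$, and $A^2=-\theta^2I$. For any positive
continuous $\lambda$, formulas \eqref{eq:y} and \eqref{eq:F} give
\begin{align*}
y_1=\frac{\lambda^2}{\lambda^2+\theta^2}\,b,
\qquad
F=\begin{pmatrix}\dfrac{\lambda^2+\theta^2}{g}&0\end{pmatrix},
\qquad
A+bF=\begin{pmatrix}0&1\\ \lambda^2&0\end{pmatrix}.
\end{align*}
Hence $(A+bF)^2=\lambda^2I$. By Proposition~\ref{prop:dense}, the closed-loop
pair is uniformly ensemble reachable whenever $\lambda$ is injective. If
$c\in\R$ is such that $cg(\theta)-\theta^2$ is positive and injective on $\p$,
we may take $\lambda^2=cg-\theta^2$. Then $F=(c\ \ 0)$ is the
parameter-independent feedback studied in \cite[Proposition~1]{S}.

\end{document}
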